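# An information bound for copula estimation under time and memory constraints, and when the pairwise likelihood attains it

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise likelihood estimators are cheaper than the maximum likelihood estimator, and usually less precise. We ask whether another algorithm of similar cost could avoid the loss. We work in the Gaussian copula model for $d$ counts, with a common known margin and an unstructured correlation matrix. The criterion is the local minimax mean squared error, averaged over pairs, around a matrix whose smallest eigenvalue is bounded away from zero. An algorithm makes $T$ adaptively chosen reads of the $n\times d$ data table, has $M=o(d^2)$ bits of memory, and cannot consult its own output. Its arithmetic is free.

For $n\ge d^{13}$ we prove an information bound for all such algorithms, without any complexity hypothesis. If $TM=o(n\kappa d^2)$, the risk is asymptotically at least that allowed by the regularized Fisher information in $\kappa$ entries per observation. When every set of $\kappa+1$ variables is nearly uncorrelated, the bound equals the variance of the pairwise likelihood estimator, constant included.

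We construct factor models in which, for $M\gg\log n$, the pairwise likelihood needs about $nd^2/\sqrt M$ reads and remains optimal for all larger $T=o(nd^3/M)$. The full likelihood is nevertheless more precise in these models, by a factor that is arbitrarily large for rare counts. For smaller budgets $T\ge n$, a randomized pairwise likelihood is optimal up to logarithmic factors.

**Keywords:** composite likelihood; randomization; local minimax bounds; time–memory tradeoffs; multivariate count data

## 1 Introduction

The likelihood of a copula model for $d$ counts is a $d$-dimensional integral, and it is often replaced by a product of bivariate likelihoods (Lindsay, 1988; Cox and Reid, 2004; Varin et al., 2011). Mazo et al. (2022) lower the cost further by keeping each bivariate term with probability $\pi$. Related schemes were studied by Dillon and Lebanon (2010) and Alfonzetti et al. (2023). Precision is thus given up twice: first by passing to pairs, and then by sampling them.

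These losses are usually presented as the price of cheap computation. However, variance formulas describe particular estimators. They leave open whether a different algorithm could be as cheap as the pairwise likelihood and as precise as the full likelihood. Settling this requires a lower bound for all algorithms. Since the first loss is a constant factor, the bound must also have the exact constant.

Two lines of work give lower bounds without unproved complexity hypotheses. The first concerns inference with limited memory; see Berg et al. (2023) for a survey. Closest to our problem, Dagan and Shamir (2018) determine, up to logarithms, the tradeoff between memory and sample size for detecting a weakly correlated pair. Like Dudeja and Hsu (2022), they assume that the data are read in sequential passes, and they point out the obstacles to allowing random access. The second line allows random access and treats problems with many outputs (Borodin and Cook, 1982). It gives tradeoffs for the exact multiplication and inversion of matrices (Abrahamson, 1991; see also Beame et al., 2024). We know of no result in either line that identifies an asymptotic variance under random access.

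We obtain such a result by combining the method of Borodin and Cook with the local asymptotic theory of Hájek and Le Cam (van der Vaart, 1998). The model is the unstructured Gaussian copula with a common known margin. The data are read-only and the output is write-only. Theorem 1 is a general information bound, valid for $n\ge d^{13}$. Theorem 2 shows that the pairwise likelihood attains it when small sets of variables are nearly uncorrelated. Theorem 3 shows that the cost of sampling the terms is also unavoidable, up to logarithms.

For the factor models of Theorem 4, these results give the three regimes below. Here $n\ge d^{13}$, $\log n\ll M\ll d^2$, $T_1=nd^2/\sqrt M$ and $T_2=nd^3/M$. The constant $\iota\in(0,1)$ depends only on the margin, and $\eta>0$ is an arbitrary number fixed before the model is chosen.

| Number of reads | $n\,\times$ local minimax risk | Attained by |
|---|---|---|
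| $n\le T\le T_1$ | $T_1/T$, up to logarithms | randomized pairwise likelihood |
| $T_1\sqrt{\log n}\ll T\ll T_2$ | $\iota^{-2}+o(1)$ | pairwise likelihood |
| $T\ge CT_2\log n$ | at most $1+\eta$ | a local estimator using whole rows |

When $M$ is polylogarithmic in $d$, the middle regime spans a factor of almost $d$ in time. Throughout it, no algorithm recovers any fixed fraction of the precision lost by the pairwise likelihood.

Section 2 defines the model and the algorithms, Section 3 states the lower bounds, and Section 4 treats the factor models. Section 5 discusses the scope of the results. All proofs are in the Supplement.

## 2 Pairwise likelihood inference with limited time and memory

### 2.1 Definitions and assumptions

Let $Z_1,\dots,Z_n$ be independent $N_d(0,R)$ vectors, where $R$ is a correlation matrix. We observe
$$X_{ij}=F^{-1}(\Phi(Z_{ij})),\qquad i\le n,\ j\le d,$$
where $\Phi$ is the standard normal distribution function, with density $\phi$. There are $A=d(d-1)/2$ pairs $a=\{j,l\}$, and the parameters are the entries $R_a$. Estimation is studied around a correlation matrix $R_0$.

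**Assumption 1.** *The margin $F$ is a fixed, known, nondegenerate distribution on $\{0,1,\dots\}$ with finite mean.*

**Assumption 2.** *The smallest eigenvalue of $R_0$ is at least a fixed number $\delta>0$.*

Both assumptions are in force throughout. Put
$$\iota=\operatorname{Var}\,\mathrm E(Z_{11}\mid X_{11})\in(0,1).$$
At $R_a=0$, the Fisher information in one pair of counts is $\iota^2$, compared with $1$ for the latent Gaussian pair. The ratio $\iota^{-2}$ is about $2.47$ for a symmetric Bernoulli margin. It tends to infinity for Poisson margins whose mean tends to zero.

**Definition 1.** *A $(T,M)$-algorithm has a random seed, independent of the data, and a state in $\{0,1\}^M$, initially zero. At each step $t=1,\dots,T$, it chooses an entry $(i,j)$ as a function of $t$, the seed and the state. As a function of these and of $X_{ij}$, it then chooses its next state and writes a possibly empty list of estimates $\hat R_a$. Each pair is written exactly once during the run.*

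This is the branching program model with write-only output. The functions are arbitrary and may depend on $R_0$, so even the evaluation of $d$-dimensional integrals is free. Entries may be read repeatedly, and the order of the outputs may depend on the data.

Let $\mathcal N$ be the set of correlation matrices with $\max_a|R_a-R_{0a}|\le\rho$. Unless stated otherwise, $\rho=n^{-1/3}$. The normalized local minimax risk is
$$\mathcal R(T,M)=\inf_{(T,M)\text{-algorithms}}\ \sup_{R\in\mathcal N}\ \frac nA\sum_a \mathrm E_R(\hat R_a-R_a)^2 .$$

### 2.2 The cost of the randomized pairwise likelihood

Fix $N$ such that $\min(X_{11},N)$ is nondegenerate, and replace each count by its minimum with $N$. If $F$ has finite support, we take $N$ to be its largest value, and nothing changes. Let $i_N(r)$ be the Fisher information about $r$ in a pair of such counts with latent correlation $r$.

Split the variables into $\lceil d/k\rceil$ groups of size at most $k$. For each pair of groups, distinct or not, retain each observation with probability $\pi$, keeping at most $2n\pi$ observations. Estimate each $R_a$ by maximizing the bivariate likelihood of the retained observations over $[-1+\delta/4,1-\delta/4]$.

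For $k=1$ this is the sampling scheme of Mazo et al. (2022), apart from the cap. For $\pi=1$ it is the ordinary pairwise likelihood. Grouping is the usual blocking device for matrix products.

**Proposition 1.** *For $k\le d\le n$, this estimator is computed by a $(T,M)$-algorithm with $T\le16n\pi d^2/k$ and $M\le C_Nk^2\log n$. As $n\pi\to\infty$,*
$$n\pi\,\mathrm E_R(\hat R_a-R_a)^2-1/i_N(R_a)\to0,$$
*uniformly in $d$, $k$ and $|R_a|\le1-\delta/2$.*

## 3 The information bound

### 3.1 Definition and first result

A *reading rule* is a deterministic procedure that examines entries of a single observation. It chooses each entry, and when to stop, from the values already seen. Its outcome has an $A\times A$ Fisher information matrix at $R_0$. Let $\mathcal J_\kappa$ be the convex hull of these matrices over all rules that examine at most $\kappa$ entries. For $\eta>0$, put
$$v_a(\kappa,\eta)=\inf_{J\in\mathcal J_\kappa}\big[(J+\eta I)^{-1}\big]_{aa}.\tag{1}$$
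Apart from the regularization $\eta$, this is the Cramér–Rao bound for an analyst who cares only about $R_a$ and may see $\kappa$ entries of each observation.

**Theorem 1.** *For every $\eta\in(0,1)$ there are $c>0$ and $d_0$, depending only on $\eta,\delta,F$, with the following property. Suppose that $d\ge d_0$, $n\ge d^{13}$, $1\le\kappa\le d$, and*
$$1\le M\le cd^2,\qquad TM\le c\,n\kappa d^2 .$$
*Then*
$$\mathcal R(T,M)\ge\frac1A\sum_av_a(\kappa,\eta)-\eta .$$

The budget allows about $\kappa d/M$ complete passes over the data, so the bound does not come from entries left unread. It holds because a short stretch of the computation sees little of most observations, and earlier stretches can pass on only $M$ bits.

### 3.2 Optimality of the pairwise likelihood

**Definition 2.** *The matrix $R_0$ is $(\kappa,\varepsilon)$-diffuse if each of its principal submatrices of order at most $\kappa+1$ is within $\varepsilon$ of the identity in operator norm.*

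Diffuse dependence need not be weak. In Section 4, a typical latent variable can be predicted almost exactly from the other counts.

**Proposition 2.** *If $R_0$ is $(\kappa,\varepsilon)$-diffuse with $0<\varepsilon\le1/8$, then every $J\in\mathcal J_\kappa$ satisfies $J\preceq(\iota^2+C\sqrt\varepsilon)I$, where $C$ is an absolute constant.*

**Theorem 2.** *Let $d\to\infty$ with $n\ge d^{13}$, and let $R_0$ be $(\kappa,\varepsilon)$-diffuse, where $1\le\kappa\le d$ and $\varepsilon\to0$. If $1\le M=o(d^2)$ and $TM=o(n\kappa d^2)$, then*
$$\liminf\mathcal R(T,M)\ge\iota^{-2}.$$
*If moreover $M/\log n\to\infty$ and $T\sqrt M/(nd^2\sqrt{\log n})\to\infty$, then $\mathcal R(T,M)\to\iota^{-2}$. The limit is attained by the pairwise likelihood estimator, with $N\to\infty$ slowly if $F$ has infinite support.*

### 3.3 Optimality of randomization

By Proposition 1, dividing the number of reads by some factor multiplies the variance by the same factor. Mazo et al. (2022) call this a homogeneous inflation factor. The next theorem shows that no algorithm does essentially better. It requires neither diffuseness nor a large sample.

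**Theorem 3.** *There is $c>0$, depending only on $\delta$, such that for all $n$, $d\ge2$, $\rho>0$ and $\log(nd)\le M\le cd^2$,*
$$\frac{\mathcal R(T,M)}n\ge\frac c{\log(nd)}\min\left\{\frac{d^2}{T\sqrt M},\ \frac1{\sqrt M},\ \rho^2\right\}.$$

## 4 A factor model example

Theorem 2 describes a computational barrier only if the full likelihood is better than the pairwise likelihood. We show that it can recover nearly all the precision lost by discretization. The matrices are block diagonal, with blocks $\delta I+(1-\delta)UU^\top$. The rows of $U$ are unit vectors drawn at random, and the number of factors is a small multiple of $d$.

**Theorem 4.** *For every $\eta\in(0,1)$ there are $\delta>0$, $C$ and, for all large $d$, matrices $R_0$ satisfying Assumption 2 such that:*

*(i) for every sequence $\kappa=o(d)$, $R_0$ is $(\kappa,\varepsilon)$-diffuse with $\varepsilon\to0$;*

*(ii) the diagonal entries of the inverse of the full Fisher information matrix at $R_0$ have average at most $1+\eta$;*

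*(iii) $\mathcal R(T,M)\le1+\eta$ whenever $n\ge d^{13}$, $C\log n\le M\le d^2$ and $T\ge Cnd^3(\log n)/M$.*

**Corollary 1.** *Take $R_0$ from Theorem 4. Let $d\to\infty$ with $n\ge d^{13}$, $M/\log n\to\infty$ and $M=o(d^2)$. Put $T_1=nd^2/\sqrt M$ and $T_2=nd^3/M$.*

*(i) If $n\le T\le T_1$, then $cT_1/(T\log n)\le\mathcal R(T,M)\le C\sqrt{\log n}\,T_1/T$.*

*(ii) If $T/(T_1\sqrt{\log n})\to\infty$ and $T/T_2\to0$, then $\mathcal R(T,M)\to\iota^{-2}$.*

*(iii) If $T\ge CT_2\log n$, then $\mathcal R(T,M)\le1+\eta$.*

Thus, when $1+\eta<\iota^{-2}$, the time needed to improve on the pairwise likelihood is $nd^3/M$, up to one logarithmic factor.

## 5 Conclusions

For diffuse correlation matrices and memory smaller than the output, both losses of the randomized pairwise likelihood belong to the estimation problem itself. The loss from using pairs is unavoidable with its exact constant. The loss from sampling them is unavoidable up to logarithms.

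The restriction on memory is essential. By Theorem 4(iii), with $M=d^2$ the barrier in our example disappears after $O(\log n)$ passes. Likewise, our method says nothing about models with a fixed number of parameters.

The algorithm of Theorem 4(iii) uses the center $R_0$. It shows that the local lower bound is sharp, but it is not a global estimation procedure. The exponent $13$ comes from crude remainder estimates, and we have not tried to reduce it. Finally, we have not shown that the bound of Theorem 1 is attained outside the diffuse case.

# Supplement

## A Proofs of the theorems

Constants $c,C$ may change from line to line. In the lemmas and in the proof of Theorem 1, they may depend on $\eta,\delta,F$, and we assume that $n\ge d^{13}$ with $d$ large. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm. The subscript $0$ refers to $R=R_0$.

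**Gaussian likelihood ratios.** To $h\in\mathbf R^A$ associate the symmetric matrix $H$ with zero diagonal and entries $h_a$. Put $B=R_0^{-1/2}HR_0^{-1/2}$, so that $\operatorname{tr}B^2\le2|h|^2/\delta^2$. For one latent vector $Z$, put $\zeta=R_0^{-1/2}Z$. The density of $N(0,R_0+sH)$ with respect to $N(0,R_0)$ is
$$\Lambda_s=\exp\Big\{-\tfrac12\log\det(I+sB)+\tfrac12\zeta^\top\big[I-(I+sB)^{-1}\big]\zeta\Big\}.\tag{S1}$$
Its first two derivatives at $s=0$ are
$$Q_h=\tfrac12(\zeta^\top B\zeta-\operatorname{tr}B),\qquad Q_h'=Q_h^2+\tfrac12\operatorname{tr}B^2-\zeta^\top B^2\zeta .$$
Both are centered. Diagonalizing $B$ shows that, for $|h|=1$ and $|\lambda|,|s|\le c$,
$$\|Q_h\|_4+\|Q'_h\|_2\le C,\qquad \mathrm E_0e^{\lambda Q_h}\le e^{C\lambda^2},\qquad \mathrm E_0\Lambda_s^2=\det(I-s^2B^2)^{-1/2}\le e^{Cs^2}.\tag{S2}$$

**Cells.** A *cell* $\gamma$ is a set of positive probability obtained by fixing some entries of one observation. Let $|\gamma|$ be the number of fixed entries and $p(\gamma;R)$ the probability of the cell. Let $u(\gamma)$ and $-V(\gamma)$ be the gradient and Hessian of $\log p(\gamma;\cdot)$ at $R_0$. Then
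$$h^\top u(\gamma)=\mathrm E_0(Q_h\mid\gamma),\qquad h^\top V(\gamma)h=(h^\top u(\gamma))^2-\mathrm E_0(Q'_h\mid\gamma).\tag{S3}$$
Put $D=12d\log n$, and call $\gamma$ *regular* if $p(\gamma;R_0)\ge e^{-D}$. An observation is regular if the cell fixing all its entries is regular. In that case, every cell containing it is regular.

Put $J_\kappa(h)=\sup_{J\in\mathcal J_\kappa}h^\top Jh$. By (S2) and (S3), $J_\kappa(h)\le C|h|^2$. The function $2h_a-h^\top Jh-\eta|h|^2$ is concave in $h$ and affine in $J$, and the closure of $\mathcal J_\kappa$ is compact and convex. The minimax theorem (Sion, 1958) therefore gives
$$v_a:=v_a(\kappa,\eta)=\sup_h\{2h_a-J_\kappa(h)-\eta|h|^2\}\le1/\eta.\tag{S4}$$

**Trees.** A *tree* of depth $L$ is a deterministic adaptive procedure that makes at most $L$ reads of the whole table. Each of its outcomes, or *leaves*, is an event $\{X_1\in\gamma_1,\dots,X_n\in\gamma_n\}$. To a leaf we attach
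$$\Delta=\frac1{\sqrt n}\sum_iu(\gamma_i),\qquad \bar V=\frac1n\sum_iV(\gamma_i)\mathbf 1\{\gamma_i\text{ regular}\}.$$

Following Borodin and Cook (1982), fix the seed of an algorithm and cut its run into $\lceil T/L\rceil$ segments of at most $L$ steps. A segment, started from any one of the $2^M$ states, defines a tree. Each leaf carries a set $E$ of written pairs and their estimates. If a pair is written twice from some state, we keep its first estimate. The bounds on segments below hold for each seed and are then averaged over it.

The following lemmas are proved in Section C.

**Lemma A.1.** *Let $f$ be a bounded positive function of cells. Suppose that $\mathrm E_0f(\gamma)\le m$ for the outcome $\gamma$ of every reading rule. Then $\mathrm E_0\prod_if(\gamma_i)\le m^n$ for every tree.*

**Lemma A.2.** *An observation is irregular with $P_0$-probability at most $Cn^{-5}$. If $\gamma$ is regular, then $\|V(\gamma)\|\le CD^2$ and, for $|h|\le c/D$,*
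$$\Big|\log\frac{p(\gamma;R_0+H)}{p(\gamma;R_0)}-h^\top u(\gamma)+\tfrac12h^\top V(\gamma)h\Big|\le C(D|h|)^3 .$$

**Lemma A.3.** *There is $c_1>0$ such that, for every tree of depth $L=\lfloor c_1n\kappa\rfloor$, with $P_0$-probability at least $1-e^{-d^3}$,*
$$-\tfrac\eta4|h|^2\le h^\top\bar Vh\le J_\kappa(h)+\tfrac\eta2|h|^2\quad\text{for all }h.\tag{S5}$$
*Moreover, for each fixed $b>0$ and large $d$, we have $P_0(|\Delta|>bd)\le5^Ae^{-cb^2d^2}$, with $c$ independent of $b$.*

### Proof of Theorem 1

Let $h$ have the $N(0,\sigma^2I)$ density $\omega$, where $\sigma^2=2/\eta$. Generate the data from $R=R_0+H/\sqrt n$ if $|h|\le\sigma d$, and from $R_0$ otherwise. Let $\mathcal G$ be the event that $|h|\le\sigma d$ and all observations are regular.

On $\mathcal G$ we have $R\in\mathcal N$. By Lemma A.2, (S2) and the Cauchy–Schwarz inequality, each observation is irregular with probability at most $Cn^{-5/2}$. Since also $A<d^2/2$, we get $P(\mathcal G)\to1$.

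Take $L$ from Lemma A.3. Put $\hat h_a=\sqrt n(\hat R_a-R_{0a})$ and $\beta=\eta^3/16$. Define the gain of a tree by
$$G=\frac\beta2\sum_{a\in E}\Big[v_a-\frac\eta4-(\hat h_a-h_a)^2\Big].$$
Note that $G\le d^2$. We shall prove that every tree satisfies
$$\mathrm E\,\mathbf 1_{\mathcal G}e^G\le16.\tag{S6}$$

*Bad leaves.* On $\mathcal G$, only leaves whose cells are all regular occur. Call such a leaf *good* if (S5) holds and $|\Delta|\le bd$, and *bad* otherwise. For $|h|\le\sigma d$, the likelihood ratio of the whole sample has second moment at most $e^{Cd^2}$, by (S2). By Lemma A.3 and the Cauchy–Schwarz inequality, the bad leaves contribute at most
$$e^{d^2}\Big\{e^{Cd^2}\big(e^{-d^3}+5^Ae^{-cb^2d^2}\big)\Big\}^{1/2}$$
to (S6). This is at most $1$ if the constant $b$ is large enough.

*Good leaves.* Fix a good leaf. Let $\mathcal L(h)$ be the ratio of its probabilities under $R_0+H/\sqrt n$ and $R_0$. Put
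$$\tilde{\mathcal L}(h)=\exp(h^\top\Delta-\tfrac12h^\top\bar Vh),\qquad \mathcal B=\{h:|h|\le(4b+2)d/\eta\}.$$
The ball $\mathcal B$ contains $\{|h|\le\sigma d\}$. On $\mathcal B$, Lemma A.2 and $n\ge d^{13}$ give
$$|\log\mathcal L-\log\tilde{\mathcal L}|\le Cn\,(Dd/\sqrt n)^3\le Cd^6(\log n)^3/\sqrt n\le1 .$$

The probability measure $\nu$ proportional to $\omega\tilde{\mathcal L}$ is Gaussian, with covariance $\Sigma=(\bar V+\frac\eta2I)^{-1}$ and mean $\Sigma\Delta$. By (S5), $\|\Sigma\|\le4/\eta$. Markov's inequality then gives $\nu(\mathcal B)\ge1/2$. By (S4) and (S5),
$$\Sigma_{aa}=\sup_h\{2h_a-h^\top\Sigma^{-1}h\}\ge v_a .$$

On the leaf, $E$ and $\hat h$ are fixed. Let $\Sigma_E$ be the corresponding principal submatrix of $\Sigma$. A Gaussian integration gives
$$\int\exp\Big\{-\frac\beta2\sum_{a\in E}(\hat h_a-h_a)^2\Big\}d\nu\le\det(I+\beta\Sigma_E)^{-1/2}.$$
Since $\log(1+x)\ge x-x^2$ for $x\ge0$ and $v_a\le1/\eta$,
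$$\log\det(I+\beta\Sigma_E)\ge\beta(1-4\beta/\eta)\operatorname{tr}\Sigma_E\ge\beta\sum_{a\in E}(v_a-\eta/4).$$
Hence $\int e^Gd\nu\le1$, and
$$\int_{\mathcal B}e^G\omega\mathcal L\le e\int e^G\omega\tilde{\mathcal L}\le e\int\omega\tilde{\mathcal L}\le2e\int_{\mathcal B}\omega\tilde{\mathcal L}\le2e^2\int_{\mathcal B}\omega\mathcal L .$$
Multiply by the $P_0$-probability of the leaf and sum over the good leaves. Their contribution to (S6) is at most $2e^2$. As $1+2e^2<16$, this proves (S6).

*Adding the segments.* Let $G_s$ be the gain of a given segment when it is started from state $s$. Whatever the actual starting state, the actual gain $G$ satisfies
$$\mathbf 1_{\mathcal G}G\le\log\Big(1+\sum_s\mathbf 1_{\mathcal G}e^{G_s}\Big).$$
By Jensen's inequality and (S6), $\mathrm E\,\mathbf 1_{\mathcal G}G\le\log(1+16\cdot2^M)\le4M$.

Let $r$ be the maximal normalized risk of the algorithm over $\mathcal N$, and put $\bar v=A^{-1}\sum_av_a$. Every pair is written exactly once, so summing over the segments gives
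$$\frac{\beta A}2\Big[P(\mathcal G)\Big(\bar v-\frac\eta4\Big)-r\Big]\le4M\lceil T/L\rceil .$$
If the constant $c$ of the theorem is small enough, the right side is at most $\eta\beta A/8$. Since $P(\mathcal G)\to1$ and $\bar v\le1/\eta$, we obtain $r\ge\bar v-\eta$ for large $d$. $\square$

### Proof of Theorem 2

Proposition 2 gives $v_a(\kappa,\eta)\ge(\iota^2+C\sqrt\varepsilon+\eta)^{-1}$. Apply Theorem 1, let $d\to\infty$, and then let $\eta\to0$. This proves the lower bound.

For the upper bound, fix $N$ and apply Proposition 1 with $\pi=1$ and $k=\lfloor\{M/(C_N\log n)\}^{1/2}\rfloor$. The constraints on $T$ and $M$ are met for large $d$. On $\mathcal N$ we have $\max_a|R_a|\le\varepsilon+\rho\to0$, so the normalized risk tends to $1/i_N(0)$. Finally,
$$i_N(0)=\big\{\operatorname{Var}\mathrm E(Z_{11}\mid\min(X_{11},N))\big\}^2\to\iota^2$$
as $N\to\infty$, by martingale convergence. $\square$

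### Proof of Theorem 3

Put $\ell=\log(nd)$, and let $v$ be the right side of the asserted inequality. Suppose that some algorithm satisfies $A^{-1}\sum_a\mathrm E_R(\hat R_a-R_a)^2\le v$ on $\mathcal N$. Set
$$K=\lfloor c_2\delta^2/v\rfloor,\qquad t=\lfloor c_3K/\ell\rfloor,\qquad k=\lceil\sqrt M\rceil,\qquad L=tk,$$
where $c_2,c_3$ are small absolute constants. If $c$ is small enough, then $t\ge k$.

*The prior.* Let $U_1,\dots,U_d$ be independent and uniform on the unit sphere of $\mathbf R^K$. Put
$$Z_{ij}=W_{ij}+\sqrt{\delta/2}\,\langle g_i,U_j\rangle,$$
where the $W_i\sim N(0,R_0-\frac\delta2I)$ and $g_i\sim N(0,I_K)$ are independent of each other and of $U$. Given $U$, the data follow the model with $R_{jl}=R_{0jl}+\frac\delta2\langle U_j,U_l\rangle$ for $j\ne l$.

Let $\mathcal G$ be the event that both of the following hold:

- $R\in\mathcal N$;
- each $U_j$ is at distance at least $1/2$ from the span of any $2t$ or fewer vectors chosen among the $g_i$ and the $U_l$, $l\ne j$.

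A uniform unit vector lies within $1/2$ of a fixed subspace of dimension at most $K/4$ with probability at most $e^{-c'K}$. There are at most $e^{Ct\ell}$ choices to consider. Moreover, $\max_{j\ne l}|\langle U_j,U_l\rangle|\le C\sqrt{\ell/K}\le\rho$ with probability at least $0.95$. Thus $P(\mathcal G)\ge0.9$.

Split the variables into two halves, and consider only the $A'\ge A/2$ pairs that join the halves. Call an estimate *accurate* if its error is at most $4\sqrt v$. Markov's inequality gives
$$\mathrm E\,\mathbf 1_{\mathcal G}\,\#\{\text{accurate estimates}\}\ge0.9A'-A/16\ge3A'/4.\tag{S7}$$

*Classes of outputs.* Consider a leaf at which $m$ such pairs are written. Call a variable *heavy* if its column was read more than $t$ times, and *light* otherwise. There are at most $k$ heavy variables, so at most $k^2$ pairs have two heavy ends.

Assign each remaining pair to a light end. If both ends are light, choose one that belongs to no more written pairs than the other. A variable that receives $x$ pairs of this last kind has $x$ neighbors of degree at least $x$, so $x^2\le2m$. Each variable therefore receives at most $k+\sqrt{2m}$ pairs.

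Cut the list assigned to each variable into consecutive batches of size at most $t$. A *class* consists of the $s$th batches of all variables in one half, for some $s$. There are at most $2d$ possible class labels, and at most $2\{1+(k+\sqrt{2m})/t\}$ classes are nonempty.

Fix a tree and a label. Let $G$ be the number of accurate estimates in the class, minus one eighth of its size. We claim that
$$\mathrm E\,\mathbf 1_{\mathcal G}e^G\le1.\tag{S8}$$

Condition on $W$, on $g$, and on the $U_l$ in the opposite half. Whenever the tree reads $X_{ij}$ in the chosen half, reveal $\langle g_i,U_j\rangle$. After it stops, go through the pairs $\{j,l\}$ of the class and reveal $\langle U_j,U_l\rangle$, one trial at a time. By induction, at every stage the unknown $U_j$ are independent, and each is uniform on the part of the sphere consistent with its revealed inner products.

Call a trial *fair* if $U_j$ and $U_l$ are both at distance at least $1/2$ from the span of the directions already used for $U_j$. Fairness is determined by what has been revealed. On $\mathcal G$, every trial is fair.

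In a fair trial, $\langle U_j,U_l\rangle$ is a known number plus a multiple, at least $1/4$, of one coordinate of a uniform unit vector. That vector has dimension between $K/2$ and $K$. The conditional density of $\langle U_j,U_l\rangle$ is therefore at most $2\sqrt K$. Accuracy confines this variable to an interval of length $16\sqrt v/\delta$, so it has conditional probability at most $32\sqrt{c_2}\le1/16$.

Since $1+(e-1)/16\le e^{1/8}$, the product of $\exp(\mathbf 1\{\text{accurate}\}-1/8)$ over the fair trials is a supermartingale. This proves (S8).

*Adding the segments.* For one segment, let $G^*$ be the maximum of $0$ and of $G$ over all states and labels. By (S8), for $x>0$,
$$P(\mathcal G,\ G^*>x)\le2d\,2^Me^{-x}.$$
As $M\ge\ell$, it follows that $\mathrm E\,\mathbf 1_{\mathcal G}G^{*2}\le CM^2$. The number of accurate estimates written in the segment is at most
$$k^2+\frac m8+2\Big(1+\frac{k+\sqrt{2m}}t\Big)G^*\le k^2+\frac m4+4G^*+\frac{16G^{*2}}M .$$
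The values of $m$ add up to $A'$ over the segments. Hence (S7) gives $A'/2\le CM\lceil T/L\rceil$. Since $M\le cd^2$,
$$T\ge c'\,\frac{d^2L}M\ge c''\frac{d^2}{v\ell\sqrt M},$$
where $c''$ does not depend on $c$. For $c<c''$ this contradicts the definition of $v$. $\square$

### Proof of Theorem 4

*One block.* Fix small $\delta,\alpha>0$. For a block of size $p\to\infty$, put $r=\lceil\alpha p\rceil$. Draw $U_1,\dots,U_p$ independently and uniformly on the unit sphere of $\mathbf R^r$. Let $\Gamma=\delta I+(1-\delta)UU^\top$, and represent $Z\sim N(0,\Gamma)$ as
$$Z_j=W_j+\sqrt\delta\,\xi_j,\qquad W_j=\sqrt{1-\delta}\,\langle U_j,g\rangle,$$
where $g$ and $\xi$ are independent standard Gaussian vectors.

We use Theorems 5.39 and 5.58 of Vershynin (2012). They give the following two bounds, each with probability at least $1-2e^{-cx^2}$ and with absolute constants. First, $\sqrt r\,\|U\|\le\sqrt p+C\sqrt r+x$. Second, the singular values of any fixed $k\le r$ rows of $U$ are within $(C\sqrt k+x)/\sqrt r$ of $1$. By a union bound, with probability tending to one,
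$$\|U\|^2\le Cp/r,\qquad \|\Gamma_O-I\|\le C\sqrt{|O|\log(ep/|O|)/r},\tag{S9}$$
for all index sets $O$ for which the last bound is at most $1$. In particular, $\|\Gamma\|\le Cp/r$ and $\max_{j\ne u}|\langle U_j,U_u\rangle|\to0$.

Put $Y_u=\mathrm E(Z_u\mid X_u)/\iota$. This variable is centered, with variance $1/\iota$ and $\mathrm EY_uZ_u=1$. Hence $Y_u-Z_u$ contains only Hermite polynomials of degree at least two. Mehler's formula gives
$$|\operatorname{Cov}(Y_u-Z_u,Y_{u'}-Z_{u'})|\le\Gamma_{uu'}^2/\iota,\qquad \operatorname{Var}(b^\top Y)\le\|\Gamma\|\,|b|^2/\iota\tag{S10}$$
for every $b\in\mathbf R^p$. The second bound uses the fact that entrywise powers of a correlation matrix do not increase its norm.

*Predicting $W_j$.* Fix $j$. Put $w_j=0$ and $w_u=(r/p)\langle U_j,U_u\rangle$ for $u\ne j$. Let
$$\hat W_j=w^\top Y,\qquad \varrho_j=\|\hat W_j-W_j\|_2,$$
where the norm is taken with $U$ fixed. We average over $U$.

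Since $\mathrm E\,U_uU_u^\top=I/r$, we have $\mathrm E_U|w|^2\le r/p$ and $\mathrm E_U|\sum_uw_uU_u-U_j|^2\le r/p+p^{-2}$. Thus
$$\mathrm E_U\|w^\top Z-W_j\|_2^2\le Cr/p.$$
For $u,u'\neq j$, averaging $w_uw_{u'}$ over $U_j$ gives $rp^{-2}\langle U_u,U_{u'}\rangle$. By (S10),
$$\mathrm E_U\|w^\top(Y-Z)\|_2^2\le\frac r{\iota p^2}\big(p+p^2\,\mathrm E|\langle U_1,U_2\rangle|^3\big)\le C\Big(\frac rp+\frac1{\sqrt r}\Big).$$
For large $p$ we can therefore fix $U$ so that (S9) holds and $p^{-1}\sum_j\varrho_j^2\le C\alpha$, with $C$ depending only on $F$. By (S9), we then have $|w|^2\le Cr/p$ for every $j$.

*Predicting $Z_j$.* For a square integrable function $f$ of $Z$, put
$$\mathcal Df=\mathrm E(f\,\Gamma^{-1}Z)=\delta^{-1/2}\mathrm E(f\xi).$$
If $f$ depends only on $Z_u$, then $\mathcal Df=\mathrm E(fZ_u)e_u$, where $e_u$ is the $u$th unit vector. In particular, $\mathcal DY_u=e_u$.

Fix a finite $\tau$ such that $\mathbf 1\{Z_j>\tau\}$ is a function of $X_j$. Define
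$$\Psi(x)=x-\frac{\Phi((x-\tau)/\sqrt\delta)}{\phi(\tau)},\qquad b=\mathcal D\Psi(\hat W_j).$$
Let $\tilde Z_j$ be the centered version of
$$\frac{\mathbf 1\{Z_j>\tau\}}{\phi(\tau)}+\Psi(\hat W_j)-b^\top Y .$$
It is a function of the counts in the block, and $\mathcal D\tilde Z_j=e_j$ exactly.

We next bound $b$. Since $\hat W_j$ is independent of $\xi_j$, we have $b_j=0$. For $u\ne j$, expand $\Psi$ around $\hat W_j-w_uY_u$, which is independent of $\xi_u$. The derivatives $\Psi'$ and $\Psi''$ are bounded, so
$$|b_u|\le C_\delta|w_u|\Big(\big|\mathrm E\,\Psi'(W_j)Y_u\xi_u\big|+\varrho_j+|w_u|\Big),$$
where $C_\delta$ depends only on $\delta$ and $F$.

The density of $Z_j$ at $\tau$ is $\phi(\tau)$, which gives $\mathrm E\Psi'(W_j)=0$. Also, $\mathrm E(Y_u\xi_u\mid g)$ is a function of $W_u$. By Mehler's formula, the expectation in the last display is at most $C_\delta|\langle U_j,U_u\rangle|=o(1)$ in absolute value. Likewise, $|w_u|=o(1)$. By (S9) and (S10),
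$$\|b^\top Y\|_2\le C_\delta(\varrho_j+o(1)).$$

Finally, $\mathbf 1\{Z_j>\tau\}/\phi(\tau)+\Psi(W_j)$ has conditional mean $W_j$ given $W_j$. Its variance is
$$1-\delta+\phi(\tau)^{-2}\,\mathrm E\Big[\{\Phi(1-\Phi)\}\Big(\frac{W_j-\tau}{\sqrt\delta}\Big)\Big]\le1+C\sqrt\delta .$$
Therefore $\|\tilde Z_j\|_2\le(1+C\sqrt\delta)^{1/2}+C_\delta(\varrho_j+o(1))$. Choosing first $\delta$ and then $\alpha$ small, we obtain, for large $p$,
$$\frac1p\sum_j\operatorname{Var}\tilde Z_j\le1+\eta/8.\tag{S11}$$
By (S10), $\|\hat W_j\|_2\le C$ for each $j$, and hence $|b|\le C$. The triangle inequality then gives the crude bound $\|\tilde Z_j\|_4\le C\sqrt p$.

*Parts (i) and (ii).* Let $R_0$ consist of $q$ such diagonal blocks, with sizes differing by at most one, where $q$ is a large constant. Part (i) follows from (S9).

For $a=\{j,l\}$ with ends in different blocks, put $\psi_a=\tilde Z_j\tilde Z_l$. Up to an additive constant, $Q_h$ equals $\frac12(R_0^{-1}Z)^\top H(R_0^{-1}Z)$. The blocks are independent, each $\tilde Z_j$ is centered, and $\mathcal D\tilde Z_j=e_j$. It follows that
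$$\mathrm E_0\psi_a=0,\qquad \mathrm E_0\psi_aQ_h=h_a\quad\text{for all }h.\tag{S12}$$
So the $a$th diagonal entry of the inverse information is at most $\operatorname{Var}_0\psi_a$. By (S11), these variances have average at most $1+\eta/2$.

For a pair within a block, the bivariate score bounds the entry by $1/i_N(R_{0a})$. For large $d$, this is at most a constant depending only on $F$ and a fixed $N$. Such pairs form a fraction at most $2/q$ of all pairs. Choose $q$ so that they contribute at most $\eta/4$. This proves (ii).

*Part (iii).* Within blocks, use Proposition 1 with $\pi=1$. Between blocks, $R_{0a}=0$, and we use $\hat R_a=n^{-1}\sum_i\psi_a(X_i)$, clipped to $[-1,1]$.

Let $R=R_0+H\in\mathcal N$, so that $|h|\le dn^{-1/3}$. We have $\mathrm E_0\Lambda_1Q_h=\mathrm E_0Q_h^2=\frac12\operatorname{tr}B^2$. Together with the determinant formula in (S2), this gives
$$\|\Lambda_1-1\|_2\le C|h|,\qquad \|\Lambda_1-1-Q_h\|_2\le C|h|^2 .$$
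By (S12) and the Cauchy–Schwarz inequality,
$$n(\mathrm E_R\psi_a-R_a)^2\le Cd^4n^{-1/3}\operatorname{Var}_0\psi_a,\qquad \operatorname{Var}_R\psi_a\le\operatorname{Var}_0\psi_a+Cd^3n^{-1/3}.$$
Since $n\ge d^{13}$, the normalized risk is at most $1+3\eta/4+o(1)$.

To compute the estimates, split the variables into groups of size at most $k=\lfloor\{M/(C\log n)\}^{1/2}\rfloor$. Make one pass over the table for each pair of groups. In each row, accumulate the two linear forms $w^\top Y$ and $b^\top Y$ for each of the at most $2k$ variables concerned. Then update at most $k^2$ running sums.

The $Y_u$ are sub-Gaussian under every $R$. Outside an event of probability at most $n^{-2}$, all stored quantities are thus bounded by a fixed power of $n$. Using $O(\log n)$ bits for each changes the estimates by at most $1/n$. Rounding and the exceptional event add $o(1)$ to the normalized risk. The number of reads is $O(nd^3/k^2)$, as required. $\square$

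### Proof of Corollary 1

In (i), the first term of the minimum in Theorem 3 is the smallest, which gives the lower bound. For the upper bound, use Proposition 1 with fixed $N$, with $k$ as in the proof of Theorem 2, and with $\pi=Tk/(16nd^2)$. Then $\pi\le1$ and $n\pi\to\infty$.

In (ii), choose $\kappa=o(d)$ such that $TM=o(n\kappa d^2)$, and apply Theorems 4(i) and 2. Part (iii) is Theorem 4(iii). $\square$

## B Proofs of the propositions

### Proof of Proposition 1

Treat the pairs of groups in turn. There are at most $4d^2/k^2$ of them, and each requires at most $2k$ entries from at most $2n\pi$ rows. We store the current entries and at most $k^2$ tables of $(N+1)^2$ counters. This gives the bounds on $T$ and $M$.

After empty categories are removed, the probabilities of one table are positive smooth functions of the correlation. An upper orthant probability has as its derivative a bivariate normal density, which is positive. The family is therefore identifiable, with $i_N>0$.

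By compactness and the implicit function theorem, the maximizer is a smooth function of the observed frequencies on a neighborhood of the true probabilities. The size of this neighborhood and the bounds on the derivatives are uniform over $|R_a|\le1-\delta/2$. With $m$ observations, the frequencies leave it with probability at most $Ce^{-cm}$. A Taylor expansion gives a mean squared error of $(1+o(1))/(m\,i_N(R_a))$, uniformly. Finally, $m$ is independent of the data, and $\mathrm E\{1/\max(m,1)\}\sim1/(n\pi)$. $\square$

### Proof of Proposition 2

Fix a rule that reads at most $\kappa$ entries, and a unit vector $h$. Put $s^2=1-2\varepsilon$ and $K=R_0-s^2I$. The matrix $K$ need not be positive semidefinite, but its principal submatrices of order at most $\kappa+1$ are positive definite. This is enough to simulate the rule.

*An auxiliary experiment.* Let $Z'\sim N(0,s^2I+tH)$. When the rule requests entry $j$, draw $W_j$ from its Gaussian conditional law given the $W_l$ already drawn. Use fresh randomness and the corresponding submatrix of $K$. Report $F^{-1}(\Phi(Z'_j+W_j))$.

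Each outcome of the rule determines an ordered set $O$ of entries. Its probability is that of a rectangle under $N(0,s^2I+tH_O+K_O)$. It therefore equals the probability of that outcome under $R_0+tH$.

From now on take $t=0$, and put $\xi=Z'/s\sim N(0,I)$. The score of the outcome in direction $h$ is the conditional expectation of
$$s^{-2}\sum_{j<l}H_{jl}\xi_j\xi_l .$$
Conditioning on more can only increase its second moment. We thus reveal the $W_j$ as well. After the rule stops, we read the remaining entries in a fixed order, with $W_j=0$.

Given everything revealed, the $\xi_j$ are independent, and each is restricted to an interval. Let $m_j$ be their conditional means. The information of the rule then satisfies
$$h^\top Jh\le s^{-4}\,\mathrm E\Big(\sum_jm_jS_j\Big)^2,\qquad S_j=\sum_{l\text{ read before }j}H_{jl}m_l.\tag{S13}$$
Given the past and $W_j=w$, the variable $m_j$ is centered. Denote its variance by $\iota(w)$.

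*Three bounds.* First, $\mathrm EW_j^2\le2\varepsilon$. To see this, let $O$ be the set read so far, and take the conditional second moment of coordinate $j$ under $N(0,K_{O\cup\{j\}})$, given $W_O$. Until the rule stops, this is a martingale that starts at $K_{jj}=2\varepsilon$. Its final value is at least $W_j^2$.

Second, $\|S_j\|_4^2\le\sqrt3\sum_lH_{jl}^2$. Indeed, $S_j$ is the conditional expectation of $\sum_lH_{jl}\xi_l$ just before $j$ is read.

Third,
$$\iota(w)\le\iota+C(|w|+\varepsilon).\tag{S14}$$
This is trivial for $|w|>1$. Otherwise, let $z=w+s\xi_j$, and let $f$ be the conditional mean of $\xi_j$ given $F^{-1}(\Phi(z))$. Let $\lambda$ be the density of $N(0,1)$ with respect to $N(w,s^2)$, so that $\|\lambda(z)-1\|_2\le C(|w|+\varepsilon)$. The constant $\iota$ is the maximum of $\mathrm E(2fZ-f^2)$ over functions $f$ of the count, for standard normal $Z$. Since $\|f\|_4\le\|\xi_j\|_4$,
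$$\iota\ge\mathrm E[(2fz-f^2)\lambda(z)]\ge(2s-1)\iota(w)-C(|w|+\varepsilon).$$
This proves (S14).

*Conclusion.* In the order of reading, $\sum_jm_jS_j$ and each $S_j$ are sums of martingale differences. The three bounds give
$$\mathrm E\Big(\sum_jm_jS_j\Big)^2=\sum_j\mathrm E\,\iota(W_j)S_j^2\le\iota\sum_j\mathrm ES_j^2+C\sqrt\varepsilon,$$
$$\mathrm ES_j^2\le\sum_lH_{jl}^2\big\{\iota\,P(l\text{ is read before }j)+C\sqrt\varepsilon\big\}.$$
For each pair, the probabilities of the two orders add up to one. Hence $\sum_j\mathrm ES_j^2\le\iota+C\sqrt\varepsilon$, and (S13) yields $h^\top Jh\le\iota^2+C\sqrt\varepsilon$. The bound passes to convex combinations. $\square$

## C Proofs of the lemmas

### Proof of Lemma A.1

The argument is the one used for product theorems on decision trees (Shaltiel, 2003). Define $f^*$ by backward induction on $|\gamma|$. Let $f^*(\gamma)$ be the larger of $f(\gamma)$ and the best conditional expectation of $f^*$ after one more entry is read. The rule that follows the maximizing choices shows that $f^*\le m$ at the trivial cell.

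At every node of a tree, the rows are conditionally independent, and row $i$ is conditioned only on its own cell. Hence $\prod_if^*(\gamma_i)$ is a supermartingale along the tree. Since $f\le f^*$, the claim follows. $\square$

### Proof of Lemma A.2

By Markov's inequality, some entry of an observation is at least $n^6$ with probability at most $Cdn^{-6}$. There are $n^{6d}$ other values of the observation, and the irregular ones have total probability at most $n^{6d}e^{-D}=n^{-6d}$. This proves the first claim.

Let $|h|=1$, and let $s$ be complex with $|s|\le\delta/4$. The exponent in (S1) has modulus at most $C|s|(d+|\zeta|^2)$. If $\gamma$ is regular, then
$$\mathrm E_0(e^{|\zeta|^2/4}\mid\gamma)\le2^{d/2}e^D .$$
By Jensen's inequality, for $|s|\le c/D$,
$$|\mathrm E_0(\Lambda_s\mid\gamma)-1|\le e^{C|s|D}-1\le1/2 .$$
Thus $\log\mathrm E_0(\Lambda_s\mid\gamma)$ is analytic and bounded by $1$ on this disc. Cauchy's estimates bound its $k$th Taylor coefficient by $(CD)^k$. The remaining claims follow. $\square$

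### Proof of Lemma A.3

Fix a unit vector $h$ and a reading rule of any length, with outcome $\gamma$. On $\{|\gamma|\le\kappa\}$, the outcome agrees with that of the rule stopped after $\kappa$ entries. By (S2), (S3) and the Cauchy–Schwarz inequality,
$$0\le\mathrm E_0\,h^\top V(\gamma)h=\mathrm E_0(h^\top u(\gamma))^2\le J_\kappa(h)+C\,P_0(|\gamma|>\kappa)^{1/2}.$$
By Markov's inequality, the last probability is at most $\mathrm E_0|\gamma|/\kappa$.

Put $y(\gamma)=h^\top V(\gamma)h\,\mathbf 1\{\gamma\text{ regular}\}$. Since $\|h^\top V(\gamma)h\|_2\le C$, Lemma A.2 shows that the indicator changes the mean by at most $Cn^{-5/2}$. Hence there is $C_1$ such that every rule satisfies
$$\mathrm E_0(-y)\le\frac\eta{16},\qquad \mathrm E_0\Big(y-C_1\frac{|\gamma|}\kappa\Big)\le J_\kappa(h)+\frac\eta{16}.$$

Both variables are bounded in absolute value by $CD^2$. Hoeffding's lemma bounds their moment generating functions uniformly over rules. Lemma A.1 transfers these bounds to their sums over the rows of a leaf. By Chernoff's bound, each row average exceeds the corresponding right side by more than $\eta/16$ with probability at most $e^{-cn/D^4}$.

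Now $\sum_i|\gamma_i|\le c_1n\kappa$. Choose $c_1=\eta/(8C_1)$. With probability at least $1-2e^{-cn/D^4}$,
$$-\eta/8\le h^\top\bar Vh\le J_\kappa(h)+\eta/4 .$$

The functions $h^\top\bar Vh$ and $J_\kappa(h)$ are $CD^2$-Lipschitz on the unit sphere. So (S5) follows if the last display holds on a net of mesh $c/D^2$. Such a net has at most $e^{Cd^2\log D}$ points. Because $n\ge d^{13}$, the total failure probability is at most $e^{-d^3}$ for large $d$.

For the last claim, $h^\top\Delta$ is the conditional expectation of $n^{-1/2}\sum_iQ_h(Z_i)$ given the leaf. By Jensen's inequality and (S2),
$$\mathrm E_0e^{\lambda h^\top\Delta}\le e^{C\lambda^2}\qquad\text{for }0\le\lambda\le c\sqrt n .$$
Take $\lambda$ to be a small multiple of $bd$. This gives $P_0(h^\top\Delta>bd/2)\le e^{-cb^2d^2}$. A union bound over a $1/2$-net of the sphere, with at most $5^A$ points, completes the proof. $\square$
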